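\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage,booktabs,tabularx,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\htheta}{\hat{\bm{\theta}}}
\newcommand{\Sig}{\hat{\bm{\Sigma}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
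\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\alg}{Restarted-WeightedOFUL$^+$}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of the Variance-Dependent Regret Bound\\
for Non-stationary Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit linear bandits whose unknown parameter drifts and whose noise variance changes from round to round. The main theorem of \citet{wang2024} bounds the dynamic regret of \alg{} in terms of the variation budget $B_K$ and the total variance $V_K$. Its proof imports a Bernstein inequality for self-normalized vector martingales. We give a short, self-contained proof in which the only tail bound is Markov's inequality. The noise is controlled by a tangent line to the square root, the drift by one use of Cauchy--Schwarz, and the exploration bonus by a convex combination. We obtain the theorem with its original constants and confidence level, and with a drift term smaller by a factor $\sqrt d$. After retuning, the regret is $\tilde O(d^{5/8}(B_KV_K)^{1/4}K^{1/2}+d^{1/2}B_K^{1/3}K^{2/3})$.
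\end{abstract}

\section{Introduction}
In a non-stationary linear bandit, an arm $\ab\in\RR^d$ has mean reward $\la\ab,\btheta_k\ra$ in round $k$, and the unknown vector $\btheta_k$ moves over time. The learner competes with the best arm of each round. Most guarantees for this problem depend on the horizon $K$ and on a bound $B_K$ for the length of the path of $\btheta_k$ \citep{cheung2019,russac2019,zhao2020,wei2021}. \citet{wang2024} showed that a small total noise variance $V_K$ helps as well. Their main theorem (Theorem~4.2 there) concerns \alg{}, which periodically restarts the algorithm of \citet{zhou2022}. From it they derive a regret of $\tilde O(d^{7/8}(B_KV_K)^{1/4}K^{1/2}+d^{5/6}B_K^{1/3}K^{2/3})$.

The hardest part of their proof is a citation, Theorem~4.3 of \citet{zhou2022}. That result is proved by splitting a squared norm into two sums, applying Freedman-type inequalities with peeling, and removing a truncation by induction. One can now shorten this step by adapting an argument of \citet{martinez2025}, which rests on the $\cosh$ inequality of \citet{pinelis1994} for vector martingales. This is the simplest route we know of in the literature. It still imports a vector concentration result, and it leaves the rest of the analysis unchanged. We therefore ask:
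\begin{center}
\emph{Does the variance-dependent regret bound have a short proof from first principles?}
\end{center}

We give such a proof. Table~\ref{tab:compare} compares it with the two routes above, and its main features are the following.
\begin{itemize}[leftmargin=*]
\item No concentration theorem is imported. The function $f(\yb)=\sqrt{1+\|\yb\|_2^2}$ satisfies a one-step exponential bound whose proof takes a few lines (Lemma~\ref{lem:step}). Iterating it controls the noise, with no peeling, truncation, stopping time or maximal inequality.
\item The deterministic part reduces to two short estimates. One Cauchy--Schwarz step bounds the drift and saves a factor $\sqrt d$. One inequality, valid in every round, bounds the bonus, so the rounds need not be sorted into classes.
\item We count the rounds in which the confidence bound fails, instead of requiring that there be none. This gives probability $1-\delta$ over the whole horizon for the original confidence radius. The original argument omits the union bound over restarts that it would need here (Remark~\ref{rmk:union}).
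\end{itemize}

\paragraph{Notation}
Vectors and matrices are set in bold, $[n]=\{1,\dots,n\}$, and $\|\xb\|_{\bm\Sigma}^2=\xb^\top\bm\Sigma\xb$. The remainder of $k$ modulo $w$ is $k\%w$. Logarithms are natural, and $\tilde O(\cdot)$ suppresses logarithmic factors.

\begin{table}[t]
\centering\small
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\begin{tabularx}{\textwidth}{lYY}
\toprule
Step & Earlier argument & This paper\\
\midrule
Noise & Freedman's inequality, peeling and induction \citep{zhou2022}; or the inequalities of Pinelis and Ville \citep{martinez2025} & A tangent line and Markov's inequality\\
\addlinespace
Drift & Telescoping, exchange of sums and a trace bound & Cauchy--Schwarz, once\\
\addlinespace
Bonuses & Three classes of rounds, each summed separately & The single inequality \eqref{eq:bonus}\\
\addlinespace
Restarts & Failure probability $\delta$ in each epoch & Failure probability $\delta$ in total\\
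\bottomrule
\end{tabularx}
\caption{Ingredients of the proofs. The last three rows compare with \citet{wang2024}.}
\label{tab:compare}
\end{table}

\section{Related Work}
We draw on two bodies of work, and indicate below which ideas come from each.

\subsection{Bandits with Drifting Parameters}
Old data can be forgotten through sliding windows \citep{cheung2019}, discounting \citep{russac2019,wang2023} or restarts \citep{zhao2020}. With optimistic least squares, these methods give regret of order $B_K^{1/4}K^{3/4}$. Other algorithms reach $B_K^{1/3}K^{2/3}$, for fixed arm sets \citep{wei2021} and, in expectation, for varying ones \citep{hu2026}. These bounds do not involve $V_K$. For variance-dependent results on multi-armed bandits, see \citet{wei2016} and \citet{zhang2026}.

We keep the standard outline followed by \citet{wang2024}: separate drift from noise, invoke optimism, and sum the bonuses. Their drift estimate is similar to that of \citet{touati2020}. Ours is the projection bound that \citet{zanette2020} use for misspecified linear models. The view of drift as misspecification is also the basis of \citet{hu2026}. Paying for the expected number of failed confidence bounds is familiar from \citet{auer2002}.

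\subsection{Heteroscedastic Noise and Self-normalized Concentration}
\citet{zhou2021} proved a self-normalized Bernstein inequality by the method of \citet{dani2008}. \citet{zhou2022} refined it and introduced the weights used here. Later inequalities of this type include those of \citet{ziemann2025}, \citet{akhavan2025} and \citet{janz2026}.

Our noise bound is closest to \citet{martinez2025}. From them we take the idea of whitening by the updated covariance matrix, which can only shrink the past sum. They then apply the inequality of \citet{pinelis1994}, which is proved by second-order estimates on $\cosh\|\cdot\|$. Lemma~\ref{lem:step} is an elementary substitute with worse constants, which suffice here. Smoothing the norm is itself an old device. \citet{juditsky2008} use a Huber-type function for vector martingales, and exponentials of $\sqrt{1+\|\cdot\|_2^2}$ serve as Lyapunov functions for Langevin algorithms \citep{brosse2019}.

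\section{Problem Setting}\label{sec:setting}
The model is that of \citet{wang2024}. Unknown vectors $\btheta_1,\dots,\btheta_K\in\RR^d$ are fixed in advance. In round $k$ the learner is shown an arbitrary arm set $\cD_k\subseteq\RR^d$ and picks $\ab_k\in\cD_k$. It then observes the reward $r_k=\la\ab_k,\btheta_k\ra+\epsilon_k$ and the noise level $\sigma_k$. Let $\cG_k$ be the $\sigma$-field generated by $\ab_{1:k}$ and $\epsilon_{1:k-1}$. The noise satisfies
\[
|\epsilon_k|\le R,\qquad \EE[\epsilon_k\mid\cG_k]=0,\qquad \EE[\epsilon_k^2\mid\cG_k]=\sigma_k^2 .
\]
For all $k$ and $\ab\in\cD_k$ we have $\|\ab\|_2\le A$, $\|\btheta_k\|_2\le B$ and $|\la\ab,\btheta_k\ra|\le1$, where $A,B,R>0$. The two budgets are
\[
\sum_{k=1}^{K-1}\|\btheta_{k+1}-\btheta_k\|_2\le B_K,\qquad \sum_{k=1}^K\sigma_k^2\le V_K .
\]
With $\ab_k^*\in\argmax_{\ab\in\cD_k}\la\ab,\btheta_k\ra$, the dynamic regret is $\Reg(K)=\sum_{k=1}^K\la\ab_k^*-\ab_k,\btheta_k\ra$.

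\section{Dynamic Regret with Known Variance}
\begin{algorithm}[t]
\caption{\alg{} \citep{wang2024}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\lambda,\alpha,\gamma>0$, window $w\in[K]$, radii $\hat\beta_k$.
\FOR{$k=1,\dots,K$}
\STATE If $k=1$ or $k\%w=0$, reset $\Sig_k\leftarrow\lambda\Ib$ and $\hat\bb_k\leftarrow\zero$.
\STATE Put $\htheta_k\leftarrow\Sig_k^{-1}\hat\bb_k$ and play $\ab_k\in\argmax_{\ab\in\cD_k}\la\ab,\htheta_k\ra+\hat\beta_k\|\ab\|_{\Sig_k^{-1}}$.
\STATE Receive $(r_k,\sigma_k)$ and put $\bar\sigma_k\leftarrow\max\{\sigma_k,\alpha,\gamma\|\ab_k\|_{\Sig_k^{-1}}^{1/2}\}$.
\STATE Update $\Sig_{k+1}\leftarrow\Sig_k+\ab_k\ab_k^\top/\bar\sigma_k^2$ and $\hat\bb_{k+1}\leftarrow\hat\bb_k+r_k\ab_k/\bar\sigma_k^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} runs optimistic weighted ridge regression and discards its data every $w$ rounds. Let $M=\lfloor K/w\rfloor\ge1$. The resets cut $[K]$ into at most $M+1$ intervals of at most $w$ rounds each, which we call \emph{epochs}. Fix $\delta\in(0,1)$ and $C\ge2$, and for $j\ge1$ define
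\begin{equation}\label{eq:radius}
\iota_j=\log\Big(1+\frac{jA^2}{d\lambda\alpha^2}\Big),\qquad
L_j=\log\frac{Cj^2}{\delta},\qquad
\rho_j=12\sqrt{d\iota_jL_j}+\frac{30RL_j}{\gamma^2}.
\end{equation}
The radius is $\hat\beta_k=\sqrt\lambda B$ in the first round of an epoch, and $\hat\beta_k=\sqrt\lambda B+\rho_{k\%w}$ in all other rounds. The radius of \citet{wang2024} is the case $C=32(1+\log(\gamma^2/\alpha))$. As in their paper, we write $\iota=\iota_w$ and
\[
\hat\beta=\sqrt\lambda B+\rho_w=\tilde O\big(\sqrt d+R/\gamma^2+\sqrt\lambda B\big),
\]
so that $\hat\beta_k\le\hat\beta$ for all $k$.

We first bound the estimation error. For a round $k$ whose epoch starts at round $g$, let $\Delta_k=\sum_{t=g}^{k-1}\|\btheta_{t+1}-\btheta_t\|_2$.

\begin{lemma}\label{lem:key}
With probability at least $1-\delta$, all but at most $M-1$ rounds $k\in[K]$ satisfy
\begin{equation}\label{eq:key}
|\la\ab,\htheta_k-\btheta_k\ra|\le\frac{A^2}{\alpha}\sqrt{\frac w\lambda}\,\Delta_k+\hat\beta_k\|\ab\|_{\Sig_k^{-1}}
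\qquad\text{for all }\ab\in\cD_k .
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:key}. The lemma allows fewer than one exceptional round per epoch on average. The last term of the next theorem has room to pay for these rounds.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting}, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\Reg(K)\le\frac{2A^2B_Kw^{3/2}}{\alpha\sqrt\lambda}
+4\hat\beta\sqrt{V_K+K\alpha^2}\sqrt{\frac{Kd\iota}{w}}
+\frac{4d\iota K\hat\beta\gamma^2}{w}+\frac{4d\iota K}{w}.
\end{equation}
In particular, if $A,B,R,\lambda$ are constants and $\gamma^2=R/\sqrt d$, then
\begin{equation}\label{eq:order}
\Reg(K)=\tilde O\big(B_Kw^{3/2}/\alpha+dK\alpha/\sqrt w+d\sqrt{KV_K/w}+dK/w\big).
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\begin{remark}
Theorem~4.2 of \citet{wang2024} is the same statement with the first terms of \eqref{eq:main} and \eqref{eq:order} multiplied by $\sqrt d$. It therefore follows from Theorem~\ref{thm:main}. We have made two of its tacit conventions explicit.
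\begin{itemize}
\item The window satisfies $w\le K$. Their proof takes $w$ to divide $K$. Some restriction is needed, since for $B_K=0$ the bound tends to zero as $w\to\infty$.
\item The factor $C$ is at least $2$. Their value is at least $32$ when $\gamma^2\ge\alpha$, while their radius is undefined when $\gamma^2\le\alpha/e$. Leaving $C\ge2$ free lets us allow all $\alpha,\gamma>0$.
\end{itemize}
\end{remark}

\begin{remark}\label{rmk:union}
The original proof establishes a confidence bound on one epoch with probability $1-\delta$, and then uses it on all $K/w$ epochs. As written, this gives probability $1-\delta K/w$. Replacing $\delta$ by $\delta w/K$ repairs the argument but changes the radius. Lemma~\ref{lem:key} shows that no change is needed.
\end{remark}

The smaller drift term also improves the tuned rate. We take $\lambda=d$, as \citet{wang2023} do.

\begin{corollary}\label{cor:tuned}
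Let $A,B,R$ be constants and $1\le B_K\le K$. Put
\[
w_*=\max\big\{d^{3/4}\sqrt{V_K/B_K},\ d^{1/2}(K/B_K)^{1/3}\big\},
\]
and choose $w=\min\{K,\lceil w_*\rceil\}$, $\alpha=d^{-3/4}w\sqrt{B_K/K}$, $\lambda=d$, $\gamma^2=R/\sqrt d$ and $C=2$. Then with probability at least $1-\delta$,
\[
\Reg(K)=\tilde O\big(d^{5/8}(B_KV_K)^{1/4}K^{1/2}+d^{1/2}B_K^{1/3}K^{2/3}\big).
\]
\end{corollary}
\begin{proof}
It suffices to show that the regret is $\tilde O(d^{1/4}\sqrt{B_KKw_*})$. If $w_*>K$, this follows from $\Reg(K)\le2K$. Otherwise $w_*\le w\le2w_*$, and $\hat\beta=\tilde O(\sqrt d)$ turns \eqref{eq:main} into
\[
\tilde O\big(d^{1/4}\sqrt{B_KKw}+d\sqrt{KV_K/w}+dK/w\big).
\]
Since $w\ge w_*$, the first term is the largest.
\end{proof}

\section{Conclusion and Future Work}
The regret bound for \alg{} follows from elementary inequalities, and the shorter proof improves its dependence on the dimension. We have not treated the further results of \citet{wang2024} on unobserved variances. There the radius is estimated from residuals that also contain drift, and it would be useful to have an equally short analysis of that case.

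\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
Consider an epoch starting at round $g$. For rounds $t$ in this epoch, put
\[
\xb_t=\frac{\ab_t}{\bar\sigma_t},\qquad
\eta_t=\frac{\epsilon_t}{\bar\sigma_t},\qquad
\sv_t=\sum_{i=g}^{t-1}\eta_i\xb_i,\qquad
u_t=\|\xb_t\|_{\Sig_t^{-1}},\qquad
h_t=\|\xb_t\|^2_{\Sig_{t+1}^{-1}} .
\]
Here $\Sig_{t+1}=\Sig_t+\xb_t\xb_t^\top$ is taken before any reset. All these quantities except $\eta_t$ are $\cG_t$-measurable. The three terms in the definition of $\bar\sigma_t$ give, respectively,
\begin{equation}\label{eq:weights}
\EE[\eta_t^2\mid\cG_t]\le1,\qquad \|\xb_t\|_2\le A/\alpha,\qquad |\eta_t|u_t\le R/\gamma^2 .
\end{equation}
Call round $k$ \emph{bad} if $\|\sv_k\|_{\Sig_k^{-1}}+\sqrt\lambda B>\hat\beta_k$.

\paragraph{Only bad rounds can violate \eqref{eq:key}.}
Let $\ab\in\cD_k$ and $\vb=\Sig_k^{-1}\ab$. The definition of $\htheta_k$ gives
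\[
\la\ab,\htheta_k-\btheta_k\ra=\la\vb,\sv_k-\lambda\btheta_k\ra+\sum_{t=g}^{k-1}\la\vb,\xb_t\ra\la\xb_t,\btheta_t-\btheta_k\ra .
\]
Since $\|\lambda\btheta_k\|_{\Sig_k^{-1}}\le\sqrt\lambda B$, the first term has absolute value at most $\hat\beta_k\|\ab\|_{\Sig_k^{-1}}$ unless $k$ is bad. For the sum, which has at most $w$ terms, note that
\[
\sum_{t=g}^{k-1}\la\vb,\xb_t\ra^2\le\vb^\top\Sig_k\vb\le\frac{A^2}{\lambda},
\qquad
|\la\xb_t,\btheta_t-\btheta_k\ra|\le\frac{A\Delta_k}{\alpha}.
\]
By Cauchy--Schwarz its absolute value is at most $(A^2/\alpha)\sqrt{w/\lambda}\,\Delta_k$, as required.

\paragraph{Bad rounds are rare.}
Round $g$ is not bad, because $\sv_g=\zero$. Fix a later round $k$ of the epoch and let $j=k\%w$, so that $1\le k-g\le j$. Put
\[
c=\frac{\rho_j}{12L_j}=\sqrt{\frac{d\iota_j}{L_j}}+\frac{5R}{2\gamma^2},
\qquad
W_t=\exp\Big(f\big(\Sig_t^{-1/2}\sv_t/c\big)-\frac{3}{c^2}\sum_{i=g}^{t-1}h_i\Big),
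\]
where $f(\yb)=\sqrt{1+\|\yb\|_2^2}$. For $g\le t<k$ we have $\Sig_{t+1}^{-1/2}\sv_{t+1}/c=\yb+\zb$ with
\[
\yb=\Sig_{t+1}^{-1/2}\sv_t/c,\qquad \zb=\eta_t\Sig_{t+1}^{-1/2}\xb_t/c .
\]
Given $\cG_t$, the vector $\yb$ is fixed and $\zb$ has mean zero. From $\Sig_{t+1}\succeq\Sig_t$ and \eqref{eq:weights},
\[
f(\yb)\le f\big(\Sig_t^{-1/2}\sv_t/c\big),\qquad
\|\zb\|_2\le\frac{|\eta_t|u_t}{c}\le\frac12,\qquad
\EE\big[\|\zb\|_2^2\mid\cG_t\big]\le\frac{h_t}{c^2}.
\]
Lemma~\ref{lem:step} now gives $\EE[W_{t+1}\mid\cG_t]\le W_t$, and so $\EE W_k\le W_g=e$.

By Lemma~\ref{lem:potential}, $\sum_{i=g}^{k-1}h_i\le d\iota_j\le c^2L_j$. If $k$ is bad, then $f(\Sig_k^{-1/2}\sv_k/c)>\rho_j/c=12L_j$, and hence $W_k>e^{9L_j}$. Markov's inequality yields
\[
\PP(k\text{ is bad})\le e^{1-9L_j}\le e\Big(\frac{\delta}{2j^2}\Big)^9\le\frac{\delta}{4j^2}.
\]
Each value of $j$ occurs at most once per epoch, and $\sum_{j\ge1}j^{-2}\le2$. The expected number of bad rounds in $[K]$ is therefore at most $(M+1)\delta/2\le M\delta$. By Markov's inequality again, there are $M$ or more bad rounds with probability at most $\delta$. \qed

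\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We may assume $\iota\ge1$. Indeed, if $\iota<1$, then $wA^2/(\lambda\alpha^2)=d(e^\iota-1)\le2d\iota$. The second term of \eqref{eq:main} is then at least $4KB\sqrt{\lambda\alpha^2d\iota/w}\ge2KAB$, which bounds the regret of any learner.

We keep the notation of Appendix~\ref{app:key} and work on the event of Lemma~\ref{lem:key}. Every round has regret at most $2$. In a round satisfying \eqref{eq:key}, we apply that bound to $\ab_k^*$ and $\ab_k$ and use the selection rule to get
\begin{equation}\label{eq:optimism}
\la\ab_k^*-\ab_k,\btheta_k\ra\le\frac{2A^2}{\alpha}\sqrt{\frac w\lambda}\,\Delta_k+2\min\big\{1,\hat\beta\|\ab_k\|_{\Sig_k^{-1}}\big\}.
\end{equation}

Let $\tau_k=\max\{\sigma_k,\alpha\}$. Since $\|\ab_k\|_{\Sig_k^{-1}}=\bar\sigma_ku_k$, we have $\bar\sigma_k^2=\max\{\tau_k^2,\gamma^2\bar\sigma_ku_k\}$. Dividing by $\bar\sigma_k\ge\tau_k$ gives $\bar\sigma_k\le\tau_k+\gamma^2u_k$. A minimum is at most any convex combination, and we use the weights $h_k=u_k^2/(1+u_k^2)$ and $1-h_k$ (see Lemma~\ref{lem:potential}):
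\begin{equation}\label{eq:bonus}
\min\big\{1,\hat\beta\|\ab_k\|_{\Sig_k^{-1}}\big\}
\le h_k+\hat\beta\,\frac{\tau_ku_k+\gamma^2u_k^2}{1+u_k^2}
\le h_k+\hat\beta\tau_k\sqrt{h_k}+\hat\beta\gamma^2h_k .
\end{equation}

Now sum over $k$, charging $2$ to each of the at most $M-1$ exceptional rounds. Write $H=\sum_{k=1}^Kh_k$, and note that $\sum_k\Delta_k\le wB_K$ and $\sum_k\tau_k^2\le V_K+K\alpha^2$. By \eqref{eq:optimism}, \eqref{eq:bonus} and Cauchy--Schwarz,
\[
\Reg(K)\le\frac{2A^2B_Kw^{3/2}}{\alpha\sqrt\lambda}+2\hat\beta\sqrt{(V_K+K\alpha^2)H}+2\hat\beta\gamma^2H+2(H+M-1).
\]
Lemma~\ref{lem:potential} gives $H\le(M+1)d\iota$. As $d\iota\ge1$, it follows that
\[
H\le H+M-1\le2Md\iota\le2Kd\iota/w .
\]
This proves \eqref{eq:main}. For \eqref{eq:order}, substitute $\hat\beta=\tilde O(\sqrt d)$ and $\gamma^2=R/\sqrt d$. \qed

\section{Technical Lemmas}
\begin{lemma}\label{lem:step}
Let $f(\yb)=\sqrt{1+\|\yb\|_2^2}$. If $\yb\in\RR^d$ is fixed and $\zb$ is a random vector with $\EE\zb=\zero$ and $\|\zb\|_2\le1/2$, then
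\[
\EE\exp f(\yb+\zb)\le\exp\big(f(\yb)+3\,\EE\|\zb\|_2^2\big).
\]
\end{lemma}
\begin{proof}
The square root lies below its tangent at $1+\|\yb\|_2^2$, so
\[
f(\yb+\zb)-f(\yb)\le X:=\frac{2\la\yb,\zb\ra+\|\zb\|_2^2}{2f(\yb)} .
\]
Since $f(\yb)\ge\max\{1,\|\yb\|_2\}$, we have $\EE X\le\frac12\EE\|\zb\|_2^2$ and $|X|\le\frac54\|\zb\|_2\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\EE e^X\le1+3\,\EE\|\zb\|_2^2\le\exp(3\,\EE\|\zb\|_2^2)$.
\end{proof}

The last lemma is the standard log-determinant bound \citep{hazan2007,abbasi2011}, stated in the notation of Appendix~\ref{app:key}.

\begin{lemma}\label{lem:potential}
We have $h_t=u_t^2/(1+u_t^2)$, and the sum of $h_t$ over the first $n$ rounds of an epoch is at most $d\iota_n$.
\end{lemma}
\begin{proof}
The identity follows from $\Sig_{t+1}\Sig_t^{-1}\xb_t=(1+u_t^2)\xb_t$. It implies
\[
h_t\le\log(1+u_t^2)=\log\det\Sig_{t+1}-\log\det\Sig_t ,
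\]
so the sum is at most $\log\det(\Sig_{g+n}/\lambda)$. The matrix $\Sig_{g+n}/\lambda$ has trace at most $d+nA^2/(\lambda\alpha^2)$. By the AM--GM inequality for its eigenvalues, its log-determinant is at most $d\iota_n$.
\end{proof}

\end{document}
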